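\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Boundary sampled-data stabilization of parabolic equations with long sampling periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We study sampled-data Dirichlet boundary stabilization of an unstable hyperbolic equilibrium of a semilinear parabolic equation, in the supremum norm, as the sampling period $T$ tends to infinity. The overshoot and the neighborhood of attraction can both be made independent of $T\ge1$ if and only if the normal derivatives of the unstable eigenfunctions are linearly independent on the controlled boundary. The feedback that achieves this is nonlinear, and for Fisher's equation it has to be. Without independence, the least overshoot of the linearized equation has exact order $e^{\sigma T}$ with $\sigma>0$. On an interval controlled at one end, $\sigma$ is the sum of all unstable growth rates except the largest. It is then also the exponential rate at which the best basin of the nonlinear equation shrinks, in the limit of small admissible excursions. For a constant potential, with control on the whole boundary or on an open part of a connected analytic boundary, the ball has the largest $\sigma$ among domains of given diameter. For a fixed smooth potential in dimension at least two, independence holds on generic smooth domains.
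\end{abstract}

\noindent{\bf Keywords:} Parabolic equations; sampled-data control; boundary stabilization; basin of attraction; normal derivatives of eigenfunctions

\section{Introduction}

This work concerns the effect of a long sampling period on the stabilization of an equilibrium $y_e\in C^2(\bar\Omega)$ of
\begin{equation}\label{e101}
\left\{\begin{array}{l}
y_t=\Delta y+f(x,y)\quad\text{in }(0,\infty)\times\Omega,\\
y=y_e+v\ \text{ on }(0,\infty)\times\Gamma_1,\qquad y=0\ \text{ on }(0,\infty)\times\Gamma_2,\\
y(0)=y_0.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is a bounded connected open set with smooth boundary, $\Gamma_1$ is a nonempty open subset of $\partial\Omega$, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$. Throughout, a \emph{control} is a function
\begin{equation}\label{e102}
v(t)=\sum_{k=0}^\infty\chi_{[kT,(k+1)T)}(t)\,v_k,\qquad v_k\in L^\infty(\Gamma_1).
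\end{equation}

Boundary stabilization in continuous time goes back to Triggiani \cite{Tr}. Barbu \cite{Ba} found an explicit finite-dimensional feedback under the following hypothesis, which he suggested might be generic:
\begin{itemize}
\item[(B)] the normal derivatives of the unstable eigenfunctions of the linearized equation are linearly independent on $\Gamma_1$.
\end{itemize}
Munteanu \cite{Mu} modified the feedback so that (B) is no longer needed.

For sampled-data controls, Karafyllis and Krstic \cite{KK} treated one-dimensional equations with short sampling intervals. H.~Liu \cite{Liu} adapted Munteanu's construction and obtained, for every $T>0$, a linear feedback that stabilizes \eqref{e101} locally. The constant in his decay estimate and the size of the admissible initial data depend on $T$ in an unspecified way. Liu, Lin and Wang \cite{LLW} described the norm of one particular interior feedback as $T\to0$ and $T\to\infty$. Lyapunov conditions that test a given feedback at a given period can be found in \cite{BFP}. We know of no result on what the best controller can do when $T$ is large.

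We ask whether the constants can be independent of $T$, and how fast they must deteriorate otherwise. We work in $L^\infty(\Omega)$ and assume that $y_e$ is unstable and hyperbolic. There are three groups of results.

First, the overshoot and the neighborhood of attraction can both be independent of $T\ge1$ exactly when (B) holds (Theorem \ref{th301}). Thus Barbu's hypothesis, which is superfluous for each fixed period, is necessary and sufficient for uniformity. For strongly convex or concave nonlinearities, no family of linear feedbacks is uniform (Proposition \ref{pr301}).

Second, the least overshoot of the linearized equation has exact order $e^{\sigma T}$, with $\sigma>0$ when (B) fails (Theorem \ref{th201}). On an interval controlled at one end, with unstable growth rates $\mu_1>\dots>\mu_N$, we find $\sigma=\mu_2+\dots+\mu_N$. In that case the best radius of attraction of the nonlinear equation, for solutions confined to a small neighborhood of $y_e$, shrinks at the same exponential rate, up to an error that vanishes with the size of the neighborhood (Theorem \ref{th302}).

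Third, we study the dependence on $\Omega$. Suppose that $f_y(x,y_e)$ is a constant $L$, and that either $\Gamma_1=\partial\Omega$ or $\partial\Omega$ is connected and analytic. Then
\[
\sigma\le\sum_{k\ge2}\Big(L-\frac{4j_k^2}{(\operatorname{diam}\Omega)^2}\Big)_+,
\]
where $j_k$ are the positive zeros of the Bessel function $J_{d/2-1}$. Equality holds for balls, and only for balls when the sum is positive (Theorem \ref{th401}). On the other hand, for $d\ge2$ and a fixed smooth potential, (B) holds after a generic deformation of an arbitrarily small piece of $\Gamma_1$ (Theorem \ref{th402}).

The closest results on normal derivatives that we know are the quasi-orthogonality estimates of Barnett and Hassell \cite{BH} for nearby eigenvalues, and the generic nondegeneracy theorem of Payne and Zhao \cite{PZ}. Privat and Sigalotti \cite{PS} proved generic independence of the squares of the eigenfunctions. Several of our tools are classical: Lyapunov--Perron equations and invariant cones \cite{He1}, combinatorial evaluation of leading terms of determinants \cite{Mur}, and a Bessel quadrature formula \cite{GR}, which is applied to radial Fourier transforms in sphere packing \cite{Co}. The genericity proof follows Henry's strategy \cite{He2} of showing that a boundary operator cannot have finite rank.

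Section 2 deals with the linearized equation, Section 3 with the nonlinear equation, and Section 4 with the domain.

\section{Stabilization of the linearized equation}

\subsection{Notations and bounded solutions}

Put $a=f_y(\cdot,y_e)$ and $A=-\Delta-a$, with $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$. Our standing assumptions are:
\begin{itemize}
\item[(i)] $f$ and $f_y$ are continuous on $\bar\Omega\times\R$;
\item[(ii)] $A$ has a negative eigenvalue, and $0$ is not an eigenvalue.
\end{itemize}
We write $\|\cdot\|$, $\ip\cdot\cdot$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|_0$, $\ip\cdot\cdot_0$ for those of $L^2(\Gamma_1)$. We also put $\tn z=\sup_{t\ge0}\|z(t)\|_\infty$ and $|v|_\infty=\sup_k\|v_k\|_{L^\infty(\Gamma_1)}$. Positive constants $c,C$ never depend on $T$.

Let $\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\phi_j\in C^1(\bar\Omega)$ and $\phi_1>0$. Let $\psi_j=\partial_\nu\phi_j$ be their outer normal derivatives. Suppose $\lambda_N<0<\lambda_{N+1}$. The numbers $\mu_j=-\lambda_j$, $j\le N$, are called the \emph{rates}. Set
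\[
E=\operatorname{span}\{\phi_1,\dots,\phi_N\},\quad M=-A|_E,\quad \Psi w=\partial_\nu w|_{\Gamma_1}\ \ (w\in E),\quad U=\Psi E.
\]
Hypothesis (B) says that $\Psi$ is injective. By unique continuation from Cauchy data, the normal derivative of an eigenfunction cannot vanish on a nonempty open subset of $\partial\Omega$. So $\Psi$ is always injective on each eigenspace.

Call $E=E_0\oplus\dots\oplus E_n$ an \emph{admissible splitting} if each $E_i$ is a nonzero sum of full eigenspaces on which $\Psi$ is injective, and all rates in $E_i$ exceed those in $E_{i+1}$. Let $m_i$ be the largest rate in $E_i$, and define
\begin{equation}\label{e201}
\sigma^*=\min\,(m_1+\dots+m_n),
\end{equation}
the minimum being over admissible splittings. Then $\sigma^*=0$ if and only if (B) holds. The \emph{one-point case} is the case where $d=1$ and $\Gamma_1$ is one endpoint. There $\dim U=1$, the only admissible splitting is into the lines $\R\phi_j$, and $\sigma^*=\mu_2+\dots+\mu_N$.

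Let $P$ be the orthogonal projection onto $E$, $Q=I-P$, $S(t)=e^{-tA}$ and $\alpha=\min_j|\lambda_j|$. The maximum principle and the boundedness of $S(1):L^2\to L^\infty$ give $\|S(t)Q\|_{L^\infty\to L^\infty}\le Ce^{-\alpha t}$. For $u\in L^\infty(\Gamma_1)$, extended by zero, let $Hu$ be its Poisson integral and $Du=Hu+A^{-1}(aHu)$. The map $D$ is bounded into $L^\infty(\Omega)$, and Green's formula gives $\lambda_j\ip{Du}{\phi_j}=-\ip u{\psi_j}_0$.

\begin{definition}
The solution of $z_t=\Delta z+az+h$ with initial value $z(0)\in L^\infty(\Omega)$, control $v$ and locally bounded source $h$ is given on $[kT,(k+1)T]$ by
\begin{equation}\label{e202}
z(t)=Dv_k+S(t-kT)\big(z(kT)-Dv_k\big)+\int_{kT}^tS(t-s)h(s)\,ds.
\end{equation}
\end{definition}

This function belongs to $C([0,\infty);L^2(\Omega))$, and $z_j=\ip z{\phi_j}$ satisfies
\begin{equation}\label{e203}
z_j'+\lambda_jz_j=\ip h{\phi_j}-\ip v{\psi_j}_0.
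\end{equation}
For $kT<t<(k+1)T$, the function $z(t)-Hv_k$ is continuous on $\bar\Omega$ and vanishes on $\partial\Omega$. Hence
\begin{equation}\label{e204}
|v|_\infty\le\tn z.
\end{equation}

With $z=y-y_e$, equation \eqref{e101} means \eqref{e202} with $h=g(z)$, where
\[
g(x,s)=f(x,y_e+s)-f(x,y_e)-as=s\,\hat g(x,s),\qquad \hat g(x,s)=\int_0^1g_s(x,\tau s)\,d\tau.
\]
Locally bounded solutions are unique, since $g$ is locally Lipschitz. Put $\omega(\eta)=\max\{|g_s(x,s)|:x\in\bar\Omega,\ |s|\le\eta\}$. Then $\omega(\eta)\to0$ as $\eta\to0$.

To describe bounded solutions, let $W(t)=e^{tM}P$ for $t\le0$ and $W(t)=I-S(t)Q$ for $t\ge0$. For a control with $v_k=0$ for $k\ge N$, and a bounded source $h$, define
\begin{align*}
\mathcal Hv(t)&=\sum_{k<N}\big[W(t-kT)-W(t-(k+1)T)\big]Dv_k,\\
\mathcal Gh(t)&=\int_0^tS(t-s)Qh(s)\,ds-\int_t^\infty e^{(t-s)M}Ph(s)\,ds.
\end{align*}

\begin{lemma}\label{le201}
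There are $C_0,\eta_0>0$, independent of $T$, such that the following holds for $z_0\in L^\infty(\Omega)$ and $v,h$ as above.

{\rm(a)} The function $z=S(\cdot)Qz_0+\mathcal Hv+\mathcal Gh$ is the only bounded solution with control $v$, source $h$ and $Qz(0)=Qz_0$. It satisfies $\tn z\le C_0(\|z_0\|_\infty+|v|_\infty+\tn h)$ and
\begin{equation}\label{e205}
Pz(0)=\sum_{k<N}e^{-kTM}(I-e^{-TM})PDv_k-\int_0^\infty e^{-tM}Ph(t)\,dt.
\end{equation}

{\rm(b)} If $2C_0(\|z_0\|_\infty+|v|_\infty)\le\eta_0$, the nonlinear equation has exactly one solution $Z=Z(z_0,v)$ with control $v$, $QZ(0)=Qz_0$ and $\tn Z\le\eta_0$. It is Lipschitz in $v$ for the norm $\tn\cdot$, and $\tn Z\le2C_0(\|z_0\|_\infty+|v|_\infty)$.

{\rm(c)} A solution of the nonlinear equation with zero control and $\tn z\le\eta_0$ satisfies $\|z(t)\|_\infty\le2C_0e^{-\alpha t/2}\|z(0)\|_\infty$.
\end{lemma}

\begin{proof}
The function $W(t)Du$ solves the homogeneous equation with boundary value $0$ for $t<0$ and $u$ for $t>0$. The operators $W(t)$ are uniformly bounded on $L^\infty(\Omega)$, and $QW(t)=0$ for $t\le0$. This gives existence, the bound and \eqref{e205}. Two such solutions differ by $e^{tM}w$ with $w\in E$, which is bounded only if $w=0$.

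Enlarge $C_0$ so that it also bounds $S(\cdot)Q$ and $\mathcal G$ for the norm $\sup_te^{\alpha t/2}\|z(t)\|_\infty$, and choose $\eta_0$ with $C_0\omega(\eta_0)\le1/2$. Then (b) follows from the contraction principle. In (c), part (a) gives $z=S(\cdot)Qz(0)+\mathcal G(bz)$ with $b=\hat g(z)$. The Neumann series for this linear equation converges in both norms, which proves the estimate.
\end{proof}

\subsection{The adjoint equation with a small potential}

A small solution of the nonlinear equation solves a linear equation with the small time-dependent potential $\hat g(z)$. We therefore need estimates that survive such perturbations. Let $V=D(|A|^{7/8})\subset H^{7/4}(\Omega)$, so that $\partial_\nu:V\to L^2(\partial\Omega)$ is bounded. For $\tn b\le\beta$ and $\xi\in E$, consider
\begin{equation}\label{e206}
p(t)=e^{-tM}\xi-\int_0^te^{-(t-s)M}P(bp)(s)\,ds+\int_t^\infty S(s-t)Q(bp)(s)\,ds,
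\end{equation}
which is a form of $-p_t+Ap=bp$ with $Pp(0)=\xi$. Put $w=Pp$, and let $o_k(\xi)$ be the orthogonal projection onto $U$ of $\int_{kT}^{(k+1)T}\partial_\nu p(t)|_{\Gamma_1}\,dt$.

\begin{lemma}\label{le202}
For small $\beta$, equation \eqref{e206} has a unique solution $p=p_\xi$ with $\sup_te^{\alpha t/2}\|p(t)\|_V<\infty$. It is linear in $\xi$ and depends continuously on $b\in L^\infty$. Moreover,
\begin{equation}\label{e207}
\|w'+Mw\|\le C\beta\|w\|,\qquad |o_k(\xi)-\Psi M^{-1}w(kT)|_0\le C(\beta+e^{-\alpha T})\|w(kT)\|.
\end{equation}
Every bounded solution $z$ with source $bz$ and a $U$-valued control $v$ satisfies
\begin{equation}\label{e208}
\ip{z(0)}{p_\xi(0)}=\sum_{k\ge0}\ip{v_k}{o_k(\xi)}_0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|S(t)Q\|_{L^2\to V}\le Ct^{-7/8}e^{-3\alpha t/4}$, the integral operator in \eqref{e206} has norm at most $C\beta$ in the weighted space. This gives the first assertions. The function $p(s+\cdot)$ solves the same equation with $b(s+\cdot)$ and $w(s)$ in place of $b$ and $\xi$. Therefore
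\[
\|p(s+t)-e^{-tM}w(s)\|_V\le C\beta e^{-\alpha t/2}\|w(s)\|,\qquad s,t\ge0.
\]
Taking $t=0$ gives $\|p\|\le C\|w\|$, and hence the first bound in \eqref{e207}. Taking $s=kT$ and integrating over $(0,T)$ gives the second.

With $p_j=\ip p{\phi_j}$, equation \eqref{e203} yields
\[
(z_jp_j)'=\ip{bz}{\phi_j}p_j-z_j\ip{bp}{\phi_j}-\ip v{p_j\psi_j}_0.
\]
Integrate over $(0,\infty)$ and sum over $j$. The first two terms on the right cancel, and the expansion of $p$ converges in $V$. This proves \eqref{e208}.
\end{proof}

If (B) fails, we fix a unit vector $\xi^0\in\ker\Psi M^{-1}$.

\begin{lemma}\label{le203}
For every $\eps>0$ there are $\beta,T_0>0$ such that the following holds whenever $\tn b\le\beta$ and $T\ge T_0$.

{\rm(a)} For all $\xi\in E$, $\ \max_{k<N}|o_k(\xi)|_0\ge e^{-(\sigma^*+\eps)T}\|\xi\|$.

{\rm(b)} If {\rm(B)} fails, there is $\xi$ with $\ip\xi{\xi^0}=1$ and $\sum_{k\ge0}|o_k(\xi)|_0\le e^{-(\mu_N-\eps)T}$.

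{\rm(c)} In the one-point case, there is $\xi$ with $\ip\xi{\phi_1}=1$ and $\sum_{k\ge0}|o_k(\xi)|_0\le e^{-(\sigma^*-\eps)T}$.
\end{lemma}

\begin{proof}
Fix an admissible splitting that attains \eqref{e201}, and put $\eps'=\min(\eps,\mu_N)/(2N)$. Constant factors will be absorbed by increasing $T_0$. The map $\Psi M^{-1}$ is injective on each $E_i$. By \eqref{e207}, there is $\theta\in(0,1)$ such that, for small $\beta$ and large $T$,
\begin{equation}\label{e209}
\min_i\operatorname{dist}(w(kT),E_i)\le2\theta\|w(kT)\|\quad\Longrightarrow\quad|o_k|_0\ge c\|w(kT)\|.
\end{equation}
Also by \eqref{e207}, $w$ never vanishes if $\xi\ne0$, and
\begin{equation}\label{e210}
\|w(t+T)\|\le e^{-(\mu_N-\eps')T}\|w(t)\|,\qquad\sum_{k\ge l}|o_k|_0\le C\|w(lT)\|.
\end{equation}

{\bf Step 1. Two cone estimates.} Split $E$ into a fast spectral subspace, with rates at least $m'$, and a slow one, with rates at most $m''<m'$. Let $X$ and $Y$ be the norms of the fast and slow components of $w\neq0$. We claim that, for small $\beta$ and large $T$:
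\begin{itemize}
\item[(C1)] If $Y(t)\ge\theta\|w(t)\|$, then $X(t+T)\le\theta\|w(t+T)\|$ and $\|w(t+T)\|\ge e^{-(m''+\eps')T}\|w(t)\|$.
\item[(C2)] If $X(t+T)\ge\theta\|w(t+T)\|$, then $Y(t)\le\theta\|w(t)\|$ and $\|w(t+T)\|\le e^{-(m'-\eps')T}\|w(t)\|$.
\end{itemize}
Indeed, $X'\le-m'X+C\beta(X+Y)$ and $Y'\ge-m''Y-C\beta(X+Y)$ almost everywhere. So $q=X/Y$ satisfies
\[
q'\le-(m'-m'')q+C\beta(1+q)^2\le-\tfrac12(m'-m'')q\qquad\text{when }\theta/2\le q\le2/\theta.
\]
If $q(t)\le1/\theta$, then $q$ stays at most $1/\theta$, and it is at most $\theta$ after a fixed time. Throughout, $Y'\ge-(m''+2C\beta/\theta)Y$. This proves (C1). Reversing time and exchanging $X$ and $Y$ proves (C2). There are finitely many splittings, so one choice of $\beta,T_0$ serves for all.

{\bf Step 2. Proof of (a).} Let $\xi\ne0$, and consider the statement
\begin{quote}
$(I_k)$: the component of $w(kT)$ in $E_0\oplus\dots\oplus E_{k-1}$ has norm at most $\theta\|w(kT)\|$, and $\|w(kT)\|\ge e^{-(m_1+\dots+m_k+k\eps')T}\|\xi\|$.
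\end{quote}
It is trivial for $k=0$. Suppose it holds for some $k\le n$. If the component of $w(kT)$ in $E_{k+1}\oplus\dots\oplus E_n$ has norm less than $\theta\|w(kT)\|$, then \eqref{e209} gives (a). This is automatic for $k=n$. Otherwise (C1), with $m''=m_{k+1}$, gives $(I_{k+1})$. Since $n<N$, (a) follows.

{\bf Step 3. Proof of (b).} By \eqref{e207}, the map $o_0:E\to U$ is as close as we wish to the surjective map $\Psi M^{-1}$. Its kernel therefore contains a vector $\xi$ with $\|\xi-\xi^0\|\le1/2$. Apply \eqref{e210} with $l=1$ and rescale $\xi$.

{\bf Step 4. Proof of (c).} For $N=1$ this follows from \eqref{e210}. Let $N\ge2$. Since $\dim U=1$, there is $\xi\ne0$ with $o_0=\dots=o_{N-2}=0$. We use downward induction on the statement
\begin{quote}
$(I_k')$: the component of $w(kT)$ in $\operatorname{span}\{\phi_{k+3},\dots,\phi_N\}$ has norm at most $\theta\|w(kT)\|$.
\end{quote}
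It is trivial for $k=N-2$. Suppose it holds for some $k\le N-2$. Since $o_k=0$, \eqref{e209} shows that the distance from $w(kT)$ to $\R\phi_{k+2}$ exceeds $2\theta\|w(kT)\|$. Hence the component in $\operatorname{span}\{\phi_1,\dots,\phi_{k+1}\}$ has norm at least $\theta\|w(kT)\|$. If $k\ge1$, (C2) gives $(I_{k-1}')$ and
\[
\|w(kT)\|\le e^{-(\mu_{k+1}-\eps')T}\|w((k-1)T)\|.
\]
At $k=0$ we obtain $|\ip\xi{\phi_1}|\ge\theta\|\xi\|$. Multiplying the displayed inequalities and using \eqref{e210} for the last period, we get
\[
\sum_{k\ge0}|o_k|_0\le C\|w((N-1)T)\|\le Ce^{-(\mu_2+\dots+\mu_N-N\eps')T}|\ip\xi{\phi_1}|.\qedhere
\]
\end{proof}

\subsection{The least overshoot}

Let $K(T)$ be the infimum of the numbers $K$ with the following property: for every $z_0\in L^\infty(\Omega)$, some control makes the solution of the linearized equation ($h=0$) tend to zero with $\tn z\le K\|z_0\|_\infty$. We do not prescribe a decay rate, because the supremum norm cannot fall below the boundary value that is being held.

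A \emph{schedule} for $J\subset\{1,\dots,N\}$ is a map $j\mapsto k_j$ from $J$ to $\{0,\dots,N-1\}$ such that the $\psi_j$ with a common value of $k_j$ are independent on $\Gamma_1$. Its \emph{cost} is $\sum_{j\in J}k_j\mu_j$. Let $c(J)$ be the least cost.

\begin{theorem}\label{th201}
Under {\rm(i)} and {\rm(ii)}, there is $\sigma\in[0,\sigma^*]$ such that
\[
ce^{\sigma T}\le K(T)\le Ce^{\sigma T}\qquad\text{for all large }T.
\]
We have $\sigma=0$ if and only if {\rm(B)} holds. If $\psi_1,\dots,\psi_j$ are dependent on $\Gamma_1$ for some $j\le N$, then $\sigma\ge\mu_j$. If each $J$ with $|J|\ge N-1$ has only one cheapest schedule, then
\begin{equation}\label{e211}
\sigma=c(\{1,\dots,N\})-\min_{|J|=N-1}c(J).
\end{equation}
This applies when the rates are rationally independent. It also applies in the one-point case, where it gives $\sigma=\mu_2+\dots+\mu_N$.
\end{theorem}

\begin{proof}
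Define $s(T)\ge0$ by
\[
s(T)^2=\min_{\xi\in E,\ \|\xi\|=1}\ \sum_{k<N}|\Psi e^{-kTM}\xi|_0^2.
\]
Clearly $s(T)\le C$. Vandermonde's determinant and the injectivity of $\Psi$ on eigenspaces show that $s(T)>0$. We first prove that $K(T)$ is comparable to $1/s(T)$.

The operator $I_T=\int_0^Te^{-tM}dt$ and its inverse are bounded uniformly for $T\ge1$. By \eqref{e203}, every bounded solution satisfies
\begin{equation}\label{e212}
\ip{I_T^{-1}Pz(0)}\xi=\sum_{k\ge0}\ip{v_k}{\Psi e^{-kTM}\xi}_0,\qquad\xi\in E.
\end{equation}
Given $z_0$, duality provides $v_0,\dots,v_{N-1}\in U$, of size at most $C\|z_0\|_\infty/s(T)$, that satisfy \eqref{e212} with $z_0$ in place of $z(0)$. The solution $S(\cdot)Qz_0+\mathcal Hv$ also satisfies \eqref{e212}, so its initial value is $z_0$. It tends to zero, and thus $K(T)\le C/s(T)$.

Conversely, let $\xi$ attain $s(T)$ and put $u_k=\Psi e^{-kTM}\xi$. Taking $z_0=I_T\xi$ in \eqref{e212} and using \eqref{e204}, we get $1\le CK(T)\sum_{k\ge0}|u_k|_0$. By the Cayley--Hamilton theorem, $u_{k+N}=\sum_{i<N}b_iu_{k+i}$, where $\sum|b_i|\le1/2$ for large $T$. Hence $\sum_{k\ge0}|u_k|_0\le2\sum_{k<N}|u_k|_0\le Cs(T)$, and $K(T)\ge c/s(T)$.

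Now $s(T)^2$ is the least eigenvalue of the Gram matrix $G$ of the vectors
\[
e_j=\sum_{k<N}e^{-kT\mu_j}\iota_k\psi_j\in U^N,\qquad j\le N,
\]
where $\iota_k$ is the inclusion of the $k$th factor. Let $\Delta_l$ be the sum of the principal minors of $G$ of order $l$, with $\Delta_0=1$. Then $s(T)^{-2}$ is comparable to $\operatorname{tr}G^{-1}=\Delta_{N-1}/\Delta_N$. Each $\Delta_l$ is positive and is a finite linear combination of real exponentials of $T$. So the quotient is comparable to $e^{2\sigma T}$ for some $\sigma\ge0$.

Lemma \ref{le203}(a) with $b=0$ gives $\sigma\le\sigma^*$. A unit vector of $\ker\Psi$ in the span of $\phi_1,\dots,\phi_j$ gives $s(T)\le Ce^{-\mu_jT}$. These two facts prove the assertions about (B) and $\mu_j$.

The principal minor indexed by $J$ is the squared norm of
\[
\bigwedge_{j\in J}e_j=\sum_{(k_j)}e^{-T\sum k_j\mu_j}\bigwedge_{j\in J}\iota_{k_j}\psi_j.
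\]
A term is nonzero exactly when $(k_j)$ is a schedule. If the cheapest schedule is unique, the minor is comparable to $e^{-2c(J)T}$, and \eqref{e211} follows. In the one-point case the schedules are the injective maps. The cheapest one numbers the elements of $J$ as $0,1,2,\dots$ in order of decreasing rate. Hence $\sigma=\sum_j(j-1)\mu_j-\sum_{j\ge2}(j-2)\mu_j=\sum_{j\ge2}\mu_j$.
\end{proof}

\section{Stabilization of the nonlinear equation}

In this section $z=y-y_e$, where $y$ solves \eqref{e101}.

\begin{theorem}\label{th301}
Under {\rm(i)} and {\rm(ii)}, the following are equivalent.

{\rm(a)} Hypothesis {\rm(B)} holds.

{\rm(b)} There are $C,\delta,\delta_1>0$ and, for every $T\ge1$, a $C$-Lipschitz map $F_T:\{\|z\|_\infty\le\delta_1\}\to U$ such that, for $\|z_0\|_\infty\le\delta$, the closed loop $v_k=F_T(z(kT))$ has a global solution with
\[
\|z(t)\|_\infty\le Ce^{-\alpha(t-T)_+/2}\|z_0\|_\infty,\qquad t\ge0.
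\]

{\rm(c)} There are $C>0$, $T_i\to\infty$ and $\delta_i>0$ such that, for $\|z_0\|_\infty\le\delta_i$, some control \eqref{e102} with period $T_i$ gives $\tn z\le C\|z_0\|_\infty$.
\end{theorem}

The feedback works as follows. A constant boundary value creates a nearby equilibrium. Under (B), the value can be chosen so that the solution approaches this equilibrium, and then leaves it just in time to reach the stable manifold of $y_e$ at $t=T$.

\begin{proof}
Clearly (b) implies (c).

{\bf Step 1. Construction of the feedback.} Assume (B). Since $\ip{Du}w=\ip u{\Psi M^{-1}w}_0$ for $w\in E$, the map $PD:U\to E$ is bijective. So $\mathcal B_T=(I-e^{-TM})PD|_U$ has an inverse that is bounded uniformly for $T\ge1$. For $z_0\in L^\infty(\Omega)$ and bounded $h$, put
\[
u(z_0,h)=\mathcal B_T^{-1}\Big(Pz_0+\int_0^\infty e^{-tM}Ph(t)\,dt\Big).
\]
By Lemma \ref{le201}(a), this is the only $u\in U$ for which the solution with initial value $z_0$, source $h$ and control $(u,0,0,\dots)$ is bounded. Call that solution $\mathcal L(z_0,h)$. The map $\mathcal L$ is linear, and $\tn{\mathcal L(z_0,h)}\le C_1(\|z_0\|_\infty+\tn h)$ with $C_1\ge1$ independent of $T$.

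Choose $\eta\le\eta_0$ with $C_1\omega(\eta)\le1/2$, and let $\delta_1=\eta/(2C_1)$. For $\|z_0\|_\infty\le\delta_1$, the map $z\mapsto\mathcal L(z_0,g(z))$ is a contraction of $\{\tn z\le\eta\}$. Its fixed point $z$ is $2C_1$-Lipschitz in $z_0$ and satisfies $\tn z\le2C_1\|z_0\|_\infty$. Define $F_T(z_0)=u(z_0,g(z))$. This map is Lipschitz uniformly in $T$.

{\bf Step 2. The closed loop.} Let $\|z_0\|_\infty\le\delta=\delta_1/(2C_1)$, so that $\tn z\le\delta_1$. For $k\ge1$, the function $z(kT+\cdot)$ is a solution with zero control and norm at most $\eta$. By uniqueness it is the fixed point associated with $z(kT)$, and $F_T(z(kT))=0$. Thus $z$ is the closed-loop solution. Lemma \ref{le201}(c), applied from time $T$, completes the proof of (b).

{\bf Step 3. Necessity.} Suppose that (c) holds and (B) fails. By \eqref{e203}, a bounded solution satisfies
\[
\ip{z_0}{\xi^0}=\int_0^\infty\Big(\ip v{\Psi e^{-tM}\xi^0}_0-\ip{g(z)}{e^{-tM}\xi^0}\Big)dt.
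\]
The control is constant on $[0,T)$, and $\int_0^T\Psi e^{-tM}\xi^0dt=-\Psi M^{-1}e^{-TM}\xi^0$. With \eqref{e204}, this gives
\[
|\ip{z_0}{\xi^0}|\le C\big(e^{-\mu_NT}+\omega(\tn z)\big)\tn z.
\]
Take $T=T_i$ and $z_0=s\xi^0$, and let $s\to0$. We obtain $1\le Ce^{-\mu_NT_i}$ for all $i$, which is impossible.
\end{proof}

We now allow a large overshoot, and require only that the solution stay in a fixed small neighborhood of $y_e$. Let $r(T,\eta)$ be the supremum of the radii $r$ such that, whenever $\|z_0\|_\infty\le r$, some control gives $\tn z\le\eta$ and $\|z(t)\|_\infty\to0$. Define $r_U(T,\eta)\le r(T,\eta)$ in the same way with $U$-valued controls. Under (B), Theorem \ref{th301} gives $r_U(T,\eta)\ge c\eta$ for small $\eta$ and all $T\ge1$.

\begin{theorem}\label{th302}
Assume {\rm(i)} and {\rm(ii)}. For every $\eps>0$ there are $\eta_1,T_1>0$ such that, for $0<\eta\le\eta_1$ and $T\ge T_1$:

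{\rm(a)} $r_U(T,\eta)\ge\eta e^{-(\sigma^*+\eps)T}$, and controls that vanish after $N$ periods suffice.

{\rm(b)} If {\rm(B)} fails, $r_U(T,\eta)\le\eta e^{-(\mu_N-\eps)T}$.

{\rm(c)} In the one-point case,
\[
\eta e^{-(\mu_2+\dots+\mu_N+\eps)T}\le r(T,\eta)\le\eta e^{-(\mu_2+\dots+\mu_N-\eps)T}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{le203} with $\eps/2$, and choose $\eta_1\le\eta_0$ with $\omega(\eta_1)\le\beta$.

{\bf Step 1. The lower bound.} Let $\|z_0\|_\infty\le\eta e^{-(\sigma^*+\eps)T}$. For large $T$ this is at most $\eta/(4C_0)$. Let $\mathcal V$ be the compact convex set of $v=(v_0,\dots,v_{N-1})\in U^N$ with $|v|_\infty\le\eta/(4C_0)$. For $v\in\mathcal V$, put $z^v=Z(z_0,v)$ and $b^v=\hat g(z^v)$. Then $\tn{z^v}\le\eta$ and $\tn{b^v}\le\beta$. Since $\hat g$ is uniformly continuous on compact sets, $b^v$ depends continuously on $v$ in $L^\infty$.

Using the potential $b^v$, define $O_v:E\to U^N$ and $\ell_v\in E$ by
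\[
O_v\xi=(o_0(\xi),\dots,o_{N-1}(\xi)),\qquad\ip{\ell_v}\xi=\ip{z_0}{p_\xi(0)}.
\]
Both depend continuously on $v$, and $\|\ell_v\|\le C\|z_0\|_\infty$. By Lemma \ref{le203}(a), the map $\Theta(v)=O_v(O_v^*O_v)^{-1}\ell_v$ is well defined and continuous, with
\[
|\Theta(v)|_\infty\le Ce^{(\sigma^*+\eps/2)T}\|z_0\|_\infty\le C\eta e^{-\eps T/2}.
\]
For large $T$ it maps $\mathcal V$ into itself, so it has a fixed point $v$ by Brouwer's theorem. Then $O_v^*v=\ell_v$. Comparing with \eqref{e208} for $z^v$, we find $\ip{z^v(0)-z_0}{p_\xi(0)}=0$ for all $\xi\in E$. But $z^v(0)-z_0\in E$ and $Pp_\xi(0)=\xi$. Hence $z^v(0)=z_0$. Lemma \ref{le201}(c), applied from time $NT$, shows that $z^v(t)\to0$. This proves (a) and the lower bound in (c).

{\bf Step 2. The upper bounds.} Let $e=\xi^0$ in case (b) and $e=\phi_1$ in case (c). In case (c) every control is $U$-valued. Suppose that a solution with a $U$-valued control starts at $re/\|e\|_\infty$ and satisfies $\tn z\le\eta$. Its source is $bz$, where $b=\hat g(z)$ and $\tn b\le\beta$. Take the vector $\xi$ that Lemma \ref{le203}(b) or (c) provides for this $b$. By \eqref{e208} and \eqref{e204},
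\[
\frac r{\|e\|_\infty}=\ip{z(0)}{p_\xi(0)}\le C\eta\sum_{k\ge0}|o_k(\xi)|_0.
\]
This gives both upper bounds for large $T$.
\end{proof}

\begin{remark}
The radius in (a) is also attained by a memoryless, possibly discontinuous, feedback. At each sampled state, consider the $U$-valued controls that keep the solution in the $\eta$-ball and eventually vanish. Apply the first value of one that vanishes earliest. The number of periods still needed then decreases at each step until it is zero.
\end{remark}

\begin{remark}
Outside the one-point case, when (B) fails, we do not determine the exact exponent of the nonlinear radius in general. The upper bound (b) is proved only for $U$-valued controls.
\end{remark}

The next result applies to every linear feedback, including that of \cite{Liu}, whether or not (B) holds. Its hypothesis on $g$ is satisfied by Fisher's nonlinearity $f=Ly(1-y)$.

\begin{proposition}\label{pr301}
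Assume {\rm(i)} and {\rm(ii)}, and fix $\eta>0$. Suppose that $g$ or $-g$ is at least $cs^2$ for $x\in\bar\Omega$, $|s|\le\eta$. Let $T\ge1$ and let $F$ be an odd feedback. If all closed-loop solutions with $\|z_0\|_\infty\le r$ satisfy $\|z(t)\|_\infty\le\eta$ on $[0,T]$, then $r\le Ce^{-\mu_1T/2}$, with $C$ independent of $F$ and $T$.
\end{proposition}

\begin{proof}
Let $z^\pm$ start at $\pm r\phi_1/\|\phi_1\|_\infty$. Their controls on $[0,T)$ are opposite, so \eqref{e203} gives
\[
\ip{z^+(T)+z^-(T)}{\phi_1}=\int_0^Te^{\mu_1(T-t)}\ip{g(z^+)+g(z^-)}{\phi_1}\,dt.
\]
Hence $\int_0^1\!\int_\Omega(z^+)^2\phi_1\le Ce^{-\mu_1T}$. Fix $\chi\in C_c^\infty([0,1)\times\Omega)$ with $\ip{\chi(0)}{\phi_1}=\|\phi_1\|_\infty$. Testing the equation with $\chi$, and using $\phi_1>0$ on its support, we get
\[
r=-\int_0^1\!\!\int_\Omega z^+\big(\chi_t+\Delta\chi+(a+\hat g(z^+))\chi\big)\le C\Big(\int_0^1\!\!\int_\Omega(z^+)^2\phi_1\Big)^{1/2}.\qedhere
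\]
\end{proof}

\section{Dependence on the domain}

\subsection{The ball is the worst domain of given diameter}

Let $R=\frac12\operatorname{diam}\Omega$ and $\kappa_k=j_k/R$, where $j_1<j_2<\cdots$ are the positive zeros of $J_{d/2-1}$. The numbers $\kappa_k^2$ are the radial Dirichlet eigenvalues of the ball of radius $R$. We use the following quadrature formula of Grozev and Rahman \cite{GR}, which extends one of Frappier and Olivier. There are weights $\rho_k>0$ such that
\begin{equation}\label{e401}
\int_0^\infty\Phi(r)r^{d-1}dr=\sum_{k\ge1}\rho_k\Phi(\kappa_k)
\end{equation}
for every even entire function $\Phi$ of exponential type at most $2R$ with $r^{d-1}\Phi\in L^1(0,\infty)$.

\begin{theorem}\label{th401}
Suppose that $\Gamma_1=\partial\Omega$, or that $\partial\Omega$ is connected and real analytic.

{\rm(a)} For each $k\ge1$, the map $w\mapsto\partial_\nu w|_{\Gamma_1}$ is injective on the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues in $[\kappa_k^2,\kappa_{k+1}^2)$.

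{\rm(b)} If {\rm(i)} and {\rm(ii)} hold and $a$ is a constant $L$, then
\begin{equation}\label{e402}
\sigma\le\sigma^*\le\sum_{k\ge2}(L-\kappa_k^2)_+.
\end{equation}
In particular, {\rm(B)} holds if $L\le\kappa_2^2$. For a ball both inequalities are equalities. If $L>\kappa_2^2$ and $\Omega$ is not a ball, the second inequality is strict.
\end{theorem}

\begin{proof}
{\bf Step 1. Proof of (a).} Let $\Lambda_j$ be the Dirichlet eigenvalues of $-\Delta$. Let $w$ be a real function in the given span, with coefficients $w_j$, and suppose $\partial_\nu w=0$ on $\Gamma_1$. In the analytic case $\partial_\nu w$ is analytic on $\partial\Omega$, by analytic regularity up to the boundary. So in both cases $\partial_\nu w=0$ on $\partial\Omega$, and the extension of $w$ by zero belongs to $H^2(\R^d)$. Consider
\begin{equation}\label{e403}
\mathcal I=\ip{(\Delta+\kappa_k^2)w}{(\Delta+\kappa_{k+1}^2)w}=\sum_j(\Lambda_j-\kappa_k^2)(\Lambda_j-\kappa_{k+1}^2)w_j^2.
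\end{equation}
Every term of this sum is nonpositive. Now put
\[
m(r)=\int_{S^{d-1}}\hat w(r\vartheta)\hat w(-r\vartheta)\,d\vartheta=\int_{S^{d-1}}\int_\Omega\int_\Omega w(x)w(x')e^{-ir\vartheta\cdot(x-x')}\,dx\,dx'\,d\vartheta.
\]
This function is even, entire and nonnegative on $\R$. Its exponential type is at most $2R$, because $|x-x'|\le2R$. Since $w\in H^2(\R^d)$, we may apply Plancherel's theorem and then \eqref{e401}:
\begin{align*}
(2\pi)^d\mathcal I&=\int_0^\infty(r^2-\kappa_k^2)(r^2-\kappa_{k+1}^2)m(r)r^{d-1}dr\\
&=\sum_{l\ge1}\rho_l(\kappa_l^2-\kappa_k^2)(\kappa_l^2-\kappa_{k+1}^2)m(\kappa_l)\ \ge\ 0.
\end{align*}
The last inequality holds because no node lies strictly between $\kappa_k$ and $\kappa_{k+1}$. So every term in \eqref{e403} vanishes, and $-\Delta w=\kappa_k^2w$. As $w$ has zero Cauchy data, $w=0$.

{\bf Step 2. The inequality.} The Faber--Krahn and isodiametric inequalities give $\Lambda_1\ge\kappa_1^2$, with equality only for a ball. Group the unstable eigenfunctions according to the interval $[\kappa_k^2,\kappa_{k+1}^2)$ that contains $\Lambda_j$, and discard the empty groups. By (a), this is an admissible splitting. The rates in the group with index $k$ are at most $L-\kappa_k^2$, which gives \eqref{e402}.

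If $\Omega$ is not a ball, $\kappa_1^2$ is not an eigenvalue. Step 1 then applies to the closed interval $[\kappa_1^2,\kappa_2^2]$, since $\mathcal I=0$ forces $-\Delta w=\kappa_2^2w$. Replace the first two intervals by $[\kappa_1^2,\kappa_2^2]$ and $(\kappa_2^2,\kappa_3^2)$. When $L>\kappa_2^2$, the second group now contributes strictly less than $L-\kappa_2^2$.

{\bf Step 3. The ball.} On the radial subspace of $E$, the map $\Psi$ has rank one, and the rates are the distinct positive numbers $L-\kappa_k^2$. The one-point computation in the proof of Theorem \ref{th201} applies to this subspace. Restricting the minimum that defines $s(T)$ to it gives $\sigma\ge\sum_{k\ge2}(L-\kappa_k^2)_+$.
\end{proof}

\subsection{Barbu's hypothesis is generic}

Let $d\ge2$, and let $a\in C^\infty(\R^d)$ be fixed while the domain varies. This is the situation when $f$ is smooth, $f(x,0)=0$ and $y_e=0$. Let $O$ be an open ball centered on $\Gamma_1$ with $O\cap\partial\Omega\subset\Gamma_1$. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\R^d$ that equal the identity outside $O$. With the $C^\infty$ topology it is a Baire space.

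\begin{theorem}\label{th402}
Let $d\ge2$ and $a\in C^\infty(\R^d)$. For all $\varphi$ in a dense $G_\delta$ subset of $\mathcal D$, the Dirichlet eigenvalues of $-\Delta-a$ on $\varphi(\Omega)$ are simple, and the normal derivatives $\psi_1,\psi_2,\dots$ are linearly independent on $O\cap\partial\varphi(\Omega)$.
\end{theorem}

\begin{proof}
Adding a constant to $a$, we may assume $A>0$ on all these domains. Let $\mathcal D_n$ be the set of $\varphi$ for which $\lambda_1<\dots<\lambda_{n+1}$ and $\psi_1,\dots,\psi_n$ are independent on $\Gamma=O\cap\partial\varphi(\Omega)$. After pull-back to $\Omega$, simple eigenpairs depend smoothly on the domain \cite{He2}, so $\mathcal D_n$ is open. Also $\mathcal D_1=\mathcal D$. By induction and Baire's theorem, it suffices to exclude a nonempty open set $\mathcal N\subset\mathcal D_{n-1}$ that does not meet $\mathcal D_n$. Suppose there is one.

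We deform a given domain of $\mathcal N$ by $x\mapsto x+sX(x)$. Here $X\in C_c^\infty(O;\R^d)$ equals $\zeta\nu$ on the boundary, and $\zeta\in C_c^\infty(\Gamma)$ is arbitrary. In this proof, $(\cdot,\cdot)$ is the inner product of $L^2(\Gamma)$.

{\bf Step 1. Reduction to a simple eigenvalue.} This step is standard. If $\lambda_n$ is multiple, Hadamard's formula says that its first variations are the eigenvalues of the matrix $-(\zeta\psi_i,\psi_j)$, indexed by an orthonormal basis of the eigenspace. If this matrix were scalar for every $\zeta$, we would have $\psi_i\psi_j=0$ and $\psi_i^2=\psi_j^2$ on $\Gamma$ for $i\ne j$. Then $\psi_i=0$ on $\Gamma$, contrary to unique continuation. So a small deformation lowers the multiplicity. After finitely many steps we reach a domain of $\mathcal N$, again called $\Omega$, where $\lambda_n$ is simple.

On this domain and all nearby ones there is a unique relation
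\[
\sum_{j\le n}c_j\psi_j=0\ \text{ on }\Gamma,\qquad c_n=1.
\]
The $c_j$ solve an invertible Gram system, so they are smooth in $s$.

{\bf Step 2. Differentiation of the relation.} Let $w=\sum_{j\le n}c_j\phi_j$. Its gradient vanishes on the moving piece of boundary. Denoting the shape derivative at $s=0$ by a dot, we get $\nabla\dot w+(\nabla^2w)X=0$ on $\Gamma$. Since $\nabla w=0$ on $\Gamma$, the Hessian there equals $(\Delta w)\nu\otimes\nu$. This is zero, because $\Delta\phi_j=0$ on $\partial\Omega$. Hence $\partial_\nu\dot w=0$ on $\Gamma$.

The functions $\dot\phi_j$ satisfy $(-\Delta-a-\lambda_j)\dot\phi_j=\dot\lambda_j\phi_j$ in $\Omega$ and $\dot\phi_j=-\zeta\psi_j$ on $\partial\Omega$. It follows that $\dot w=\sum(c_j\dot\phi_j+\dot c_j\phi_j)$ belongs to $D(A)$. Green's formula gives $\ip{\dot\phi_j}{\phi_l}=(\zeta\psi_j,\psi_l)/(\lambda_l-\lambda_j)$ for $j\le n<l$. Expanding $\dot w$ in eigenfunctions, we obtain
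\begin{equation}\label{e404}
0=(\partial_\nu\dot w,u)=\sum_{l>n}(u,\psi_l)\sum_{j\le n}\frac{c_j(\zeta\psi_j,\psi_l)}{\lambda_l-\lambda_j}
\end{equation}
for every $u\in C_c^\infty(\Gamma)$ orthogonal to $\psi_1,\dots,\psi_n$.

{\bf Step 3. The leading term.} Put $\gamma_k=\sum_{j\le n}c_j\lambda_j^k\psi_j$, so that $\gamma_0=0$ on $\Gamma$. If all $\gamma_k$ vanished on $\Gamma$, Vandermonde's determinant would give $\psi_n=0$ there. Let $m\ge1$ be the first index with $\gamma_m\not\equiv0$ on $\Gamma$. Choose a nonempty open set $\Gamma'\Subset\Gamma$ on whose closure $\gamma_m$ has no zero. Let $\mathcal U$ be the space of $u\in C_c^\infty(\Gamma')$ orthogonal to $\psi_1,\dots,\psi_n$. It has infinite dimension because $d\ge2$.

For $u\in\mathcal U$, take $\zeta=u/\gamma_m$ in \eqref{e404} and insert
\[
\frac1{\lambda_l-\lambda_j}=\sum_{k=0}^m\frac{\lambda_j^k}{\lambda_l^{k+1}}+\frac{\lambda_j^{m+1}}{\lambda_l^{m+1}(\lambda_l-\lambda_j)}.
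\]
The terms with $k<m$ vanish. Write $[u]_q^2=\sum_{l\ge1}\lambda_l^{-q}(u,\psi_l)^2$. The term $k=m$ equals $[u]_{m+1}^2$. Since $\lambda_l-\lambda_j\ge c\lambda_l$ for $j\le n<l$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e405}
[u]_{m+1}^2\le C\,[u]_{m+1}\sum_{j\le n}[u\psi_j/\gamma_m]_{m+3}.
\end{equation}

{\bf Step 4. The contradiction.} For an integer $q\ge2$, $[u]_q$ is the norm of the functional $\phi\mapsto(u,\partial_\nu\phi)$ on
\[
D(A^{q/2})=\{\phi\in H^q(\Omega):(\Delta+a)^i\phi=0\text{ on }\partial\Omega\text{ for }0\le2i<q\}.
\]
These boundary operators, together with $\partial_\nu$, have distinct orders less than $q$ and form a normal system. By the trace theorem for such systems \cite{LM}, $\partial_\nu$ maps $D(A^{q/2})$ continuously onto $H^{q-3/2}(\partial\Omega)$. Thus $[u]_q$ is equivalent to the norm of $u$ in $H^{3/2-q}(\partial\Omega)$. The functions $\psi_j/\gamma_m$ are smooth near $\overline{\Gamma'}$, so \eqref{e405} yields
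\[
\|u\|_{H^{1/2-m}(\partial\Omega)}\le C\|u\|_{H^{-3/2-m}(\partial\Omega)},\qquad u\in\mathcal U.
\]
The embedding between these spaces is compact. Hence $\mathcal U$ has finite dimension, a contradiction.
\end{proof}

\begin{remark}
Consider Fisher's equation $y_t=\Delta y+Ly(1-y)$ at $y_e=0$ in the unit ball of $\R^3$, with any nonempty open $\Gamma_1$. Let $L>4\pi^2$ not be a Dirichlet eigenvalue. The least overshoot of the linearized equation has order
\[
\exp\Big(T\sum_{k\ge2}(L-\pi^2k^2)_+\Big).
\]
By Theorems \ref{th402} and \ref{th301}, there are arbitrarily small smooth deformations of $\Gamma_1$ after which the nonlinear equation can be stabilized with constants independent of $T\ge1$. By Proposition \ref{pr301}, linear feedbacks cannot do this.
\end{remark}

\end{document}
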